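# A short proof of the rate of convergence of a recursive importance sampling quantile estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohler, Krzyżak and Walk (2014) estimate a quantile of $m(X)$, where $X$ is $\mathbb{R}^d$-valued, by a Robbins-Monro procedure with importance sampling. They assume that $X$ has unbounded support and an exponential moment, that $m(X)$ has a bounded density which is bounded away from zero near the quantile, and that $m$ can be approximated on $[-\log(n),\log(n)]^d$ with error of order $\log^{p+1}(n)\cdot n^{-p/d}$ for some $0<p\le d$. Under the same assumptions, an elementary argument shows that the mean squared error of their estimate is $O(\log^{p+3}(n)\cdot n^{-1-p/d})$. Their theorem on strong consistency and the rate of convergence follows at once, with the rate improved by a factor $\log^{3/2}(n)$.

*AMS classification:* Primary 62G05; secondary 62G20, 62L20.

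*Key words and phrases:* Quantile estimation, importance sampling, Robbins-Monro procedure, Lyapunov function, rate of convergence.

## 1 Introduction

Fix a level $\alpha\in(0,1)$ and a real random variable $Y$ with distribution function $G$. We suppose that $Y$ has a bounded density $g$ which is bounded away from zero in a neighborhood of a point $q_\alpha$ with $G(q_\alpha)=\alpha$. This point is then the only $\alpha$-quantile of $Y$, and the task is to estimate it.

From independent copies $Y_1,\dots,Y_n$ of $Y$ one can form the sample quantile. Its error is of order $n^{-1/2}$ if $g$ is continuous at $q_\alpha$ (cf. Arnold, Balakrishnan and Nagaraja (1992), Theorem 8.5.1), but the sample has to be stored. The method of Robbins and Monro (1951) keeps only the current estimate $Z_n$ and updates it by

$$Z_{n+1}=Z_n-a_n\cdot\left(I_{\{Y_n\le Z_n\}}-\alpha\right) \tag{1}$$

with step sizes $a_n\ge 0$.

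Faster rates are possible in a simulation model $Y=m(X)$ in which an approximation of the function $m$ is available. Kohler, Krzyżak and Walk (2014) use such an approximation to replace the indicator in (1) by an importance sampling estimate of $G(Z_n)$. Under the conditions recalled in Section 2, they show that the resulting procedure is strongly consistent and has the rate $\log^{3+p/2}(n)\cdot n^{-1/2-p/(2d)}$ in probability. Their proof first bounds the bias and the variance of an update and obtains consistency from a theorem of Gladyshev (1965). It then restricts attention to the events on which the procedure eventually stays close to $q_\alpha$, and iterates a bound for the squared error on these events. The restriction is needed because $G-\alpha$ is bounded, so that far from $q_\alpha$ a step does not reduce the squared error by a fixed proportion.

In this note we measure the error by $\Phi(u)=\cosh(u)-1$ instead of $u^2$. The ratio $\Phi(u)/\Phi'(u)=\tanh(u/2)$ agrees with $G(q_\alpha+u)-\alpha$ up to constant factors on the whole real line. This gives a contraction inequality which is valid everywhere, and an induction turns it into a bound on the mean squared error. The bound is summable, so it also yields almost sure convergence. No localization and no convergence theorem for stochastic approximation or martingales is required. There is no bias term either, since the importance sampling estimate turns out to be exactly unbiased.

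Lyapunov functions which are quadratic near the root and exponential far from it are known in stochastic approximation, and the idea of using one is not ours. Gadat and Panloup (2023) use such functions for stochastic gradient methods without strong convexity. Costa and Gadat (2021) apply them to (1): for a differentiable density they work with $\Psi^k e^{\Psi}$, where $\Psi$ is a primitive of $G-\alpha$. Zhang et al. (2025) need less smoothness and use a piecewise defined function. These results are stated for polynomial step sizes and do not cover the decreasing noise variance which produces the fast rate here. Exponential moments of recursive quantile estimates are also studied by Chen, Keilbar and Wu (2023). The hyperbolic cosine is a familiar potential in other contexts (cf., e.g., Spencer (1977)), and our final induction is a simple case of the recursive inequalities of Chung (1954). The variance bound in the first step of our proof is essentially that of Kohler, Krzyżak and Walk (2014). What we add is the observation that with $\cosh(u)-1$ the whole remaining analysis reduces to two half-angle identities and the inequality $e^x\le 1+x+x^2$ for $|x|\le 1$.

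We write $I_A$ for the indicator of $A$, $\|x\|$ for the Euclidean norm and $\|g\|_\infty$ for the supremum of $g$. For random variables $U_n\ge 0$ and numbers $b_n>0$, the notation $U_n=O_{\mathbf P}(b_n)$ means $\lim_{c\to\infty}\limsup_{n\to\infty}\mathbf P\{U_n>c\cdot b_n\}=0$.

Section 2 describes the estimate and states the theorem, and Section 3 contains the proof.

## 2 Main result

We recall the construction of Kohler, Krzyżak and Walk (2014). Let $Y=m(X)$, where $X$ has distribution $\mu$ on $\mathbb R^d$ and $m:\mathbb R^d\to\mathbb R$ is measurable. For some $0<p\le d$ put

$$K_n=[-\log(n),\log(n)]^d,\qquad \delta_n=\log^{p+1}(n)\cdot n^{-p/d},\qquad a_n=\frac{\log^2(n)}{n}.$$

Let $m_n:\mathbb R^d\to\mathbb R$ be deterministic measurable functions such that, for some $n_0$,

$$m(x)-2\delta_n\le m_n(x)\le m(x)\qquad (x\in K_n,\ n\ge n_0). \tag{2}$$

This combines conditions (5) and (6) of their paper. Smoothness of $m$ serves only to construct such functions and plays no role below. For $z\in\mathbb R$ define

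$$A_n(z)=\{x\in K_n: m_n(x)\le z\}\cup K_n^c\qquad\text{and}\qquad \bar G_n(z)=\mu(A_n(z)).$$

The procedure starts at an arbitrary deterministic $Z_1$. In step $n$, given the past, one draws $X_n^{(IS)}$ from the distribution $\mu(\,\cdot\cap A_n(Z_n))/\bar G_n(Z_n)$. One also draws independent copies $X_{n,1},\dots,X_{n,n}$ of $X$, independently of $X_n^{(IS)}$ and of the past. The next estimate is

$$Z_{n+1}=Z_n-a_n\cdot(W_n-\alpha),\qquad\text{where}\quad W_n=I_{\{m(X_n^{(IS)})\le Z_n\}}\cdot\frac1n\sum_{i=1}^n I_{\{X_{n,i}\in A_n(Z_n)\}}. \tag{3}$$

**Theorem 1** *Let $\alpha\in(0,1)$. Assume that $Y=m(X)$ has a bounded density $g$ which is bounded away from zero in a neighborhood of its $\alpha$-quantile $q_\alpha$, that (2) holds for some $0<p\le d$, and that*

$$\mathbf P\{X\notin K_n\}>0\quad(n\ge 1)\qquad\text{and}\qquad \mathbf E\{e^{\|X\|}\}<\infty. \tag{4}$$

*Then there is a constant $c$ such that the estimate defined by (3) satisfies*

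$$\mathbf E\{|Z_n-q_\alpha|^2\}\le c\cdot\log^{p+3}(n)\cdot n^{-1-p/d}\qquad(n\ge2). \tag{5}$$

*Moreover,*

$$Z_n\to q_\alpha\quad a.s.\qquad\text{and}\qquad |Z_n-q_\alpha|=O_{\mathbf P}\left(\log^{3/2+p/2}(n)\cdot n^{-1/2-p/(2d)}\right). \tag{6}$$

**Remark 1.** Theorem 1 of Kohler, Krzyżak and Walk (2014) has the same assumptions and asserts (6) with the larger factor $\log^{3+p/2}(n)$. The first condition in (4) is needed only to ensure $\bar G_n(z)>0$, so that the procedure is well defined. As in their paper, taking $Z_1$ deterministic is no restriction for their assertion. If $Z_1$ is random, apply (5) and (6) conditionally on $Z_1$. Then $Z_n\to q_\alpha$ a.s., and the error divided by their rate tends to zero in conditional probability, hence also in probability by dominated convergence.

**Remark 2.** The first step below shows that $W_n$ has conditional mean exactly $G(Z_n)$. Formula (12) in the preprint of Kohler, Krzyżak and Walk (2014) contains $\mathbf P\{X\notin K_n\}$ where the exact term is $\mathbf P\{m(X)\le z,\,X\notin K_n\}$. The difference is $O(1/n)$ and does not affect their result, but it accounts for the bias terms in their proof.

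## 3 Proof of Theorem 1

*The first step* concerns the mean and the variance of $W_n$. We claim that there is a constant $c_1>0$ such that for all $n\ge\max\{n_0,3\}$ and $z\in\mathbb R$

$$\mathbf E\{W_n\mid Z_n=z\}=G(z)\qquad\text{and}\qquad \mathbf{Var}\{W_n\mid Z_n=z\}\le c_1\delta_n. \tag{7}$$

Condition (2) gives

$$\{x: m(x)\le z\}\ \subseteq\ A_n(z)\ \subseteq\ \{x: m(x)\le z+2\delta_n\}\cup K_n^c .$$

Given $Z_n=z$, the two factors of $W_n$ are independent. By the left inclusion, the first is a Bernoulli variable with mean $G(z)/\bar G_n(z)$. The second has mean $\bar G_n(z)$ and variance at most $\bar G_n(z)/n$. Hence $W_n$ has conditional mean $G(z)$, and

$$\mathbf{Var}\{W_n\mid Z_n=z\}\le\frac{G(z)}{\bar G_n(z)}\cdot\left(\bar G_n(z)^2+\frac{\bar G_n(z)}{n}\right)-G(z)^2\le \bar G_n(z)-G(z)+\frac1n .$$

By the right inclusion and Markov's inequality,

$$\bar G_n(z)-G(z)\le 2\|g\|_\infty\,\delta_n+\mathbf P\{\|X\|>\log(n)\}\le 2\|g\|_\infty\,\delta_n+\frac{\mathbf E\{e^{\|X\|}\}}{n}.$$

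Since $p\le d$ and $n\ge3$, we have $1/n\le\delta_n$, and (7) follows.

*The second step* is the contraction inequality. Put $\Phi(u)=\cosh(u)-1$. We claim that there is a constant $c_2>0$ such that for all sufficiently large $n$ and all $u\in\mathbb R$

$$\mathbf E\{\Phi(Z_{n+1}-q_\alpha)\mid Z_n=q_\alpha+u\}\le\left(1-\frac{c_2a_n}{2}\right)\Phi(u)+c_1a_n^2\delta_n. \tag{8}$$

Let $h(u)=G(q_\alpha+u)-\alpha$. By the assumptions on $g$, there is an $\epsilon>0$ such that $h(u)/u$ lies between two positive constants for $0<|u|\le\epsilon$. For $|u|\ge\epsilon$, monotonicity shows that $h(u)$ has the sign of $u$ and that $|h(u)|$ lies between a positive constant and $1$. The function $\tanh(u/2)$ has the same properties. So there are constants $c_2,c_3>0$ with

$$c_2\le\frac{h(u)}{\tanh(u/2)}\le c_3\qquad(u\ne0).$$

The half-angle identities $\Phi(u)=\tanh(u/2)\cdot\sinh(u)=\tanh^2(u/2)\cdot(\cosh(u)+1)$ now give, for all $u\in\mathbb R$,

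$$h(u)\sinh(u)\ge c_2\,\Phi(u)\qquad\text{and}\qquad h(u)^2\cosh(u)\le c_3^2\,\Phi(u). \tag{9}$$

For $|s|\le1$ we have $e^{\pm s}\le1\pm s+s^2$, and therefore

$$\Phi(u-s)=\frac{e^ue^{-s}+e^{-u}e^{s}}{2}-1\le\Phi(u)-s\cdot\sinh(u)+s^2\cdot\cosh(u).$$

We apply this with $s=a_n(W_n-\alpha)$, which is allowed because $a_n$ and $W_n$ lie in $[0,1]$. By (7), (9) and $\cosh(u)=1+\Phi(u)$, the left-hand side of (8) is at most

$$
\begin{aligned}
&\Phi(u)-a_n\,h(u)\sinh(u)+a_n^2\left(h(u)^2+c_1\delta_n\right)\cosh(u)\\
&\qquad\le\left(1-c_2a_n+(c_3^2+c_1\delta_n)\,a_n^2\right)\Phi(u)+c_1a_n^2\delta_n .
\end{aligned}
$$

Since $(c_3^2+c_1\delta_n)\,a_n\to0$, this proves (8).

*The third step* is an induction. Put $r_n=a_n\delta_n=\log^{p+3}(n)\cdot n^{-1-p/d}$. Choose $N\ge3$ such that (8), $c_2a_n\le2$ and $\log^2(n)\ge8/c_2$ hold for all $n\ge N$. For these $n$, because $p\le d$,

$$\frac{r_{n+1}}{r_n}\ge\left(\frac n{n+1}\right)^2\ge1-\frac2n\ge1-\frac{c_2a_n}{4}. \tag{10}$$

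Each step of (3) has length at most one, so $Z_1,\dots,Z_N$ are bounded random variables. We can thus choose $C\ge4c_1/c_2$ such that

$$\mathbf E\{\Phi(Z_n-q_\alpha)\}\le C\cdot r_n \tag{11}$$

holds for $2\le n\le N$. If (11) holds for some $n\ge N$, then (8) and (10) yield

$$\mathbf E\{\Phi(Z_{n+1}-q_\alpha)\}\le\left(1-\frac{c_2a_n}{2}\right)Cr_n+c_1a_nr_n\le\left(1-\frac{c_2a_n}{4}\right)Cr_n\le C\cdot r_{n+1}.$$

So (11) holds for all $n\ge2$, and (5) follows from $u^2\le2\Phi(u)$.

The rate in (6) follows from (5) by Markov's inequality. Finally, $p>0$ implies $\sum_n r_n<\infty$. By (5), the series $\sum_n|Z_n-q_\alpha|^2$ has finite expectation and is therefore finite almost surely. In particular, $Z_n\to q_\alpha$ a.s. $\square$
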